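# Eliciting Subsets of a Set of Properties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A property of a probability distribution that is not elicitable may become elicitable when it is reported together with a companion. We ask how many unrelated companions it can have and, more generally, which sublists of a list of properties can be elicitable. We consider smooth, functionally independent properties on a finite outcome space. The answer is a theorem of Helly type. Suppose that a $k$-dimensional property can be elicited, with twice continuously differentiable scores, while leaving out any $k+1$ of the other properties in the list. Then it is locally elicitable alone, on a dense open set of distributions. For $k=1$ the conclusion is global and the scores may be arbitrary. Consequently a nowhere elicitable property of dimension $k$ has at most $k+1$ independent companions with such scores. This bound is exact for $k=1,2$, and for every $k$ we construct a property with $\lfloor k/3\rfloor$ companions. When the dimensions of the properties are unrestricted, the elicitable sublists can form any union-closed family containing the empty set.

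**Keywords:** scoring rule, property elicitation, joint elicitability, Helly-type theorem

## 1. INTRODUCTION

An expert cannot be rewarded for truthfully reporting a variance alone, but she can be rewarded for reporting it along with the mean. We call the mean a *companion* of the variance. Companions have a cost. Lambert, Pennock and Shoham [11] list confidentiality among the reasons for asking an expert less than her full distribution, and a companion is something she must disclose although nobody wanted to know it.

Sometimes she has a choice. The odds ratio of two binary variables $X,Y$ is not elicitable. Together with $P(Y=1\mid X=0)$, it is equivalent to the two conditional probabilities of $Y$ given $X$, which are elicitable. By the symmetry familiar from case-control studies [2], $P(X=1\mid Y=0)$ serves equally well. The expert can therefore keep either number to herself, but not both.

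In this paper we ask how far such freedom can go. Can a property that is not elicitable have three independent companions, or a hundred? Given a list of independent properties, what can the family of its elicitable sublists look like?

Earlier work approaches these questions from two sides. On one side, the components of a vector are known to be elicitable when its score is accuracy-rewarding, or order-sensitive in each component [11, 5]. These results strengthen the incentive requirement on a single score. On the other side, particular properties are known to force particular disclosures. An elicitable report that determines a Bayes risk also determines the corresponding optimal action [8], and Jia [9] shows that an identifiable elicitable report determining the $n$th central moment needs $n$ coordinates. It is also known that vectors with flat level sets need not be elicitable [7, 3], so the scalar characterization of [11] cannot settle our question for vectors. We know of no earlier bound on the number of companions of a general property, and of no result deducing elicitability from that of several larger sets. Throughout, our properties are smooth and functionally independent.

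In Section 3 we treat real-valued properties. Three companions force elicitability, so the odds ratio is extremal. It follows that if all $p$-element subsets of $m\ge p+2$ real-valued properties are elicitable, then each property is. This fails for $m=p+1\ge3$.

Section 4 contains the main theorem. If a $k$-dimensional property is nowhere elicitable, then there are at most $k+1$ other properties in the list such that every sublist that contains it, and is elicitable by a twice continuously differentiable score, contains one of them. The bound depends neither on the number of outcomes nor on the length of the list. The proof is constructive: under the opposite hypothesis, the experimenter can locally fill in the auxiliary reports herself.

In Section 5 we show that the bound is exact for $k\le 2$ and has the right order for all $k$. We do not determine its exact value for $k\ge3$. In Section 6 we show that, without a bound on dimensions, closure under unions is the only constraint on elicitable sublists.

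## 2. MODEL

### 2.1 Setting and notations

The outcome set is finite. The domain $\mathcal D$ is a convex set of distributions, open in its affine hull. Affine coordinates on $\mathcal D$ are expectations of random variables, and the expected payoffs of contracts are exactly the affine functions on $\mathcal D$. We therefore view $\mathcal D$ as an open convex subset of $\mathbb R^n$, and a contract as an affine function.

Conversely, barycentric coordinates identify any open simplex of $\mathbb R^n$ with the set of all positive distributions on $n+1$ outcomes. An example given near a point of $\mathbb R^n$ thus yields an example on such a set. We write $[m]=\{1,\dots,m\}$.

### 2.2 Lists of properties

*Definition 1.* A *property of dimension $k$* is a $C^\infty$ map $\Gamma:\mathcal D\to\mathbb R^k$ whose differential is everywhere onto. A list of properties is *independent* if their concatenation also has a differential that is everywhere onto.

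Some such condition is needed, since otherwise repeating one companion would produce arbitrarily many. For a list $T_1,\dots,T_m$ and $J\subseteq[m]$, we write $T_J=(T_i)_{i\in J}$.

*Definition 2.* A family $\mathcal J$ of subsets of $[m]$ is *$p$-avoiding* if every $H\subseteq[m]$ with $|H|\le p$ is disjoint from some member of $\mathcal J$.

For example, $p+1$ pairwise disjoint sets form a $p$-avoiding family.

### 2.3 Score functions

A score function assigns a contract to every report $r$ in the open set $\Gamma(\mathcal D)$. We write $s(r,P)$ for its expected payoff under $P$, which is affine in $P$.

*Definition 3.* A score $s$ is *strictly proper* for $\Gamma$ if $s(r,P)<s(\Gamma(P),P)$ whenever $r\ne\Gamma(P)$. The property is *elicitable* if it has such a score, and *smoothly elicitable* if the score can be taken twice continuously differentiable. It is *nowhere elicitable* if its restriction to every nonempty open convex subset of $\mathcal D$ fails to be elicitable, by any score.

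The empty list is considered elicitable. We call $T$ a *companion* of $\Gamma$ when $(\Gamma,T)$ is smoothly elicitable. We will use the following standard facts.

**LEMMA 1.** *(a) The level sets of an elicitable property are convex.*

*(b) If two sublists are (smoothly) elicitable, so is their union.*

*(c) Let $\Gamma,\Gamma'$ have domains $\mathcal D,\mathcal D'$. If $\Gamma$ is nowhere elicitable, so is $(\Gamma,\Gamma')$ on $\mathcal D\times\mathcal D'$.*

PROOF. A report that is optimal under two distributions is optimal under their mixtures, which gives (a). For (b), add the scores. For (c), fix the second distribution and report its property truthfully. What remains of a strictly proper score for the pair is strictly proper for $\Gamma$. □

## 3. REAL-VALUED PROPERTIES

We begin with a geometric step that applies in every dimension, and that suffices in dimension one.

### 3.1 Flat level sets

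Let $(\Gamma,T_1,\dots,T_m)$ be independent, with $\Gamma$ of dimension $k$. Near any point we can complete the list to a system of coordinates $(r,y)$ ranging over a box, with $r=\Gamma$. We call this a *chart*, and write $P(r,y)$ for the corresponding distribution. Each coordinate $y_\alpha$ is either a component of some $T_i$, in which case we say that $\alpha$ *belongs to* $i$, or one of the added coordinates, which belong to no index. We abbreviate $\partial/\partial y_\alpha$ to $\partial_\alpha$.

**LEMMA 2.** *Suppose that $(\Gamma,T_J)$ is elicitable for all $J$ in a 2-avoiding family. Then, within a chart, every level set of $\Gamma$ is an open subset of an affine subspace of codimension $k$.*

PROOF. Given $\alpha$ and $\beta$, choose $J$ in the family that contains no index to which they belong. The level sets of $(\Gamma,T_J)$ are convex submanifolds, hence open subsets of affine subspaces. Varying $y_\alpha$ and $y_\beta$ does not leave such a level set. Therefore
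$$\partial_\alpha\partial_\beta P\in\ker D(\Gamma,T_J)\subseteq\ker D\Gamma=\operatorname{span}_\gamma\,\partial_\gamma P .$$

Now fix $r$ and a covector $\xi$. The functions $\xi(\partial_\gamma P)$ satisfy a homogeneous linear differential equation along any smooth path in $y$. If they all vanish at one point, they vanish for all $y$. So the tangent space of the level set is constant. □

### 3.2 Three companions

We use the characterization of [11, Theorem 1] (see also [14]): a continuous real-valued property on a convex domain, constant on no open set and with open range, is elicitable if and only if its level sets are convex.

**THEOREM 1.** *Let $(\Gamma,T_1,\dots,T_m)$ be independent, with $\Gamma$ real-valued. If $(\Gamma,T_J)$ is elicitable for all $J$ in a 2-avoiding family, then $\Gamma$ is elicitable on $\mathcal D$. In particular, three independent companions force elicitability.*

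PROOF. By Lemma 2, a connected component of a level set lies in a hyperplane $\Pi$. It is both open and closed in the convex set $\Pi\cap\mathcal D$, so it equals that set.

Suppose that $\Gamma(P)=\Gamma(Q)$ with $P\ne Q$. By Rolle's theorem, the segment $[P,Q]$ is tangent to a level set at some point. It then lies in the corresponding hyperplane, so $\Gamma$ is constant on it. Hence the level sets are convex. □

**COROLLARY 1.** *If all $p$-element sublists of $m\ge p+2$ independent real-valued properties are elicitable, where $p\ge1$, then every sublist is elicitable. For each $p\ge2$, the statement fails when $m=p+1$.*

PROOF. Each property lies in a $p$-element sublist that omits any two given others. Theorem 1 and Lemma 1(b) give the first claim.

For the second, let $m\ge3$. Parametrize the positive distributions on $\{0,\dots,m\}$ by $\theta\in\mathbb R^m$, with
$$P(0)\propto e^{\theta_1+\dots+\theta_m},\qquad P(i)\propto e^{\theta_i}\quad(i\ge1).$$
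The list $(\theta_l)_{l\neq i}$ is equivalent to its sum $\log(P(0)/P(i))$ together with its differences $\log(P(l)/P(l'))$. It is thus a reparametrization of the conditional distributions on $\{0,i\}$ and on the complement. The sum of the two conditional logarithmic scores elicits it smoothly. However,
$$(m-1)\theta_i=\log P(0)+(m-2)\log P(i)-\sum_{l\ne0,i}\log P(l).$$
Exchanging two unequal probabilities in the last sum preserves $\theta_i$, while averaging them changes it. So $\theta_i$ is not elicitable. □

For $m=3$ the properties $2\theta_i$ are the three log odds ratios that can be formed from four outcomes. Their level sets lie on nondegenerate quadrics, so each is nowhere elicitable, and each has the other two as companions.

## 4. VECTORS OF PROPERTIES

For vectors, flat level sets are not enough, and we must produce a score. We will obtain it from one of the joint scores.

**THEOREM 2.** *Let $(\Gamma,T_1,\dots,T_m)$ be independent, with $\Gamma$ of dimension $k$. Let $\mathcal J$ be a $(k+1)$-avoiding family, and for each $J\in\mathcal J$ let $s_J$ be a twice continuously differentiable strictly proper score for $(\Gamma,T_J)$. Then every point of a dense open subset of $\mathcal D$ has an open convex neighborhood $U$ on which*
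$$r\mapsto s_J\big((r,\tau(r)),\,\cdot\,\big)$$
*is strictly proper for $\Gamma$, for some $J\in\mathcal J$ and some $C^2$ map $\tau$ on $\Gamma(U)$.*

We first prove a statement about matrices, then show how joint scores give rise to those matrices.

### 4.1 Simultaneous symmetrization

The next lemma is a bound on irredundant sets of Hermitian generators, of the kind studied by Laffey [10]. We claim no novelty for it, and include a proof of the form we need. A set of Hermitian operators splits $\mathbb C^k$ into a direct sum of irreducible modules, since orthogonal complements of invariant subspaces are invariant.

**LEMMA 3.** *Every finite set $\mathcal X$ of Hermitian operators on $\mathbb C^k$ has a subset $\mathcal Y$ of size at most $k$ such that any operator commuting with $\mathcal Y$ commutes with $\mathcal X$.*

PROOF. *Irreducible case.* Suppose that $\mathcal X$ acts irreducibly. We find at most $k$ of its members that do so as well. Let $\nu(\mathcal Y)$ be the largest dimension of an irreducible $\mathcal Y$-submodule; it is nondecreasing in $\mathcal Y$. We claim that if $\nu(\mathcal Y)=d<k$, then either adding one operator increases $\nu$, or adding two makes it at least $2d$.

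Assume that no single addition increases $\nu$. Let $E$ be an irreducible $\mathcal Y$-submodule of dimension $d$, and let $Z$ be the sum of all $\mathcal Y$-submodules isomorphic to $E$. For $X\in\mathcal X$, decompose $\mathbb C^k$ into irreducible modules for $\mathcal Y\cup\{X\}$. Each has dimension at most $d$, so as a $\mathcal Y$-module it is either isomorphic to $E$ or has no constituent isomorphic to $E$. Thus $Z$ is a sum of some of these modules, and is invariant under $X$. As $X$ is arbitrary, $Z=\mathbb C^k$.

Hence $\mathbb C^k=E\otimes\mathbb C^\mu$ with $\mu\ge2$. By Burnside's theorem, $\mathcal Y$ generates the unital algebra $\operatorname{End}(E)\otimes I$. Any $\mathcal Y'\supseteq\mathcal Y$ therefore generates $\operatorname{End}(E)\otimes\mathfrak c(\mathcal Y')$ for some algebra $\mathfrak c(\mathcal Y')$ acting completely reducibly on $\mathbb C^\mu$. We have $\nu(\mathcal Y')=d$ if this algebra is commutative, and $\nu(\mathcal Y')\ge2d$ otherwise. Each $\mathfrak c(\mathcal Y\cup\{X\})$ is commutative, but together they generate $\mathfrak c(\mathcal X)$, which is not. So two of them fail to commute with each other, which proves the claim.

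Start from $\mathcal Y=\emptyset$, where $\nu=1$, and apply the claim until $\nu=k$. A single Hermitian operator is diagonalizable, so the first step adds two operators and gives $\nu\ge2$. Every later step increases $\nu$ by at least the number of operators added. Thus $|\mathcal Y|\le k$ at the end.

*General case.* Let $E_1,\dots,E_p$ represent the isomorphism classes of irreducible $\mathcal X$-submodules. We enlarge $\mathcal Y$ in $p$ steps. Step $i$ adds at most $\dim E_i$ operators, and makes $E_1,\dots,E_i$ irreducible and pairwise nonisomorphic as $\mathcal Y$-modules.

Suppose first that, before step $i$, the module $E_i$ is $\mathcal Y$-isomorphic to an earlier $E_j$. Then it is already irreducible, $j$ is unique, and the isomorphism is unique up to a scalar by Schur's lemma. Some $X\in\mathcal X$ is not intertwined by this isomorphism, and we add $X$. Otherwise, we add at most $\dim E_i$ operators that act irreducibly on $E_i$.

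In the end $|\mathcal Y|\le k$. By Schur's lemma, the commutants of $\mathcal X$ and $\mathcal Y$ both have dimension $\sum_i\mu_i^2$, where $\mu_i$ is the multiplicity of $E_i$. One contains the other, so they are equal. □

We say that a matrix $g$ *symmetrizes* a matrix $C$ if $gC$ is symmetric. Positive definite matrices are understood to be symmetric.

**LEMMA 4.** *Let $g_1,\dots,g_p$ be positive definite and $C_1,\dots,C_p$ be arbitrary real $k\times k$ matrices. If $g_l$ symmetrizes $C_i$ exactly when $l\ne i$, then $p\le k+1$.*

PROOF. The hypothesis is invariant under $g\mapsto R^{\mathsf T}gR$ and $C\mapsto R^{-1}CR$, so we may take $g_p=I$. Then $C_1,\dots,C_{p-1}$ are symmetric, and $g_l$ symmetrizes one of them exactly when it commutes with it. If $p-1>k$, the subset given by Lemma 3 omits some $C_l$. The matrix $g_l$ commutes with that subset, hence with $C_l$. This is a contradiction. □

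### 4.2 The curvature of a joint score

Assume the hypotheses of Theorem 2, and fix a chart. Since $k+1\geq 2$, Lemma 2 applies. For a fixed $y_0$, define
$$V(r,Q)=D\Gamma(P(r,y_0))\,\big(Q-P(r,y_0)\big)\in\mathbb R^k .$$
This is affine in $Q$, its linear part has rank $k$, and it vanishes on the level set $\{\Gamma=r\}$ of the chart. Let $A(P)$ be the $k\times k$ matrix $-\partial_rV(r,P)$, evaluated at $r=\Gamma(P)$. Differentiating $V(\Gamma(P),P)=0$ shows that
$$\text{the linear part of }V(\Gamma(P),\cdot)\text{ is }A(P)\,D\Gamma(P).\tag{1}$$
In particular $A$ is invertible. We set
$$C_\alpha=A^{-1}\partial_\alpha A .$$
These matrices do not depend on any score.

Osband's principle [12, 4] writes the gradient of a score as a matrix multiple of $V$, and derives symmetry conditions from the equality of mixed derivatives. Similar conditions appear for conservation laws with a convex entropy [6], and for varieties with degenerate Gauss maps [1]. The next lemma applies this idea to a score for a *larger* property. It identifies the failure of symmetry with the obstruction to removing the extra reports.

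**LEMMA 5.** *Let $J\in\mathcal J$. On a dense open subset of the chart there is a continuous field $g_J$ of positive definite matrices with the following two features.*

*(a) $g_J$ symmetrizes $C_\alpha$ whenever $\alpha$ belongs to no index of $J$.*

*(b) If $g_J$ symmetrizes every $C_\alpha$ throughout a neighborhood of $P$, then the conclusion of Theorem 2 holds at $P$, with this $J$.*

PROOF. Write $s=s_J$. Denote reports by $q=(r,t)$, and the truthful report by $q(P)$.

*Nondegeneracy.* Let $a(q)$ be the linear part of $s(q,\cdot)$. The map $a$ is injective, because $s(q,\cdot)-s(q',\cdot)$ takes both signs when $q\ne q'$. By the constant rank theorem, $Da$ is injective on a dense open set of reports. Its preimage under the submersion $P\mapsto q(P)$ is dense and open, and we work there.

Let $B(P)=-\partial_q^2s(q(P),P)$, which is positive semidefinite. Differentiating the first-order condition $\partial_qs(q(P),P)=0$ shows that
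$$\text{the linear part of }\partial_qs(q(P),\cdot)\text{ is }Da^{\mathsf T}=B(P)\,Dq(P).\tag{2}$$
Hence $B$ is positive definite.

*The matrix $g_J$.* The components of $\partial_qs(q,\cdot)$ are affine functions with independent linear parts, and they vanish on the level set of $q$. Their number equals its codimension, so they form a basis of the affine functions vanishing on it. The components of $V(r,\cdot)$ are such functions. There are therefore unique $C^1$ matrices $M(q),M'(q)$ with
$$V(r,\cdot)=M\,\partial_rs(q,\cdot)+M'\,\partial_ts(q,\cdot).$$
Compare linear parts, using (1), (2) and $D\Gamma=(I,0)Dq$. As $Dq$ is onto, we get $(M,M')=(A,0)B^{-1}$. Thus $M=A\,(B^{-1})_{rr}$, where the subscript denotes the upper left $k\times k$ block, and $M$ is invertible. Put $h=M^{-1}$ and $L=(hM')^{\mathsf T}$. Then
$$\partial_rs(q,\cdot)+L(q)^{\mathsf T}\partial_ts(q,\cdot)=h(q)\,V(r,\cdot).\tag{3}$$
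The matrix
$$g_J(P)=h(q(P))\,A(P)=\big((B^{-1})_{rr}\big)^{-1}$$
is positive definite and continuous in $P$.

*Curvature.* On the space of reports, consider the $C^1$ vector fields
$$X_i=\frac{\partial}{\partial r_i}+\sum_cL_{ci}\frac{\partial}{\partial t_c},\qquad i=1,\dots,k.$$
Their brackets have no $r$-component, so $[X_i,X_j]=\sum_cK^c_{ij}(q)\,\partial/\partial t_c$ for some matrices $K^c$. Equation (3) says that $X_is=(hV)_i$, and so $[X_i,X_j]s=X_i(hV)_j-X_j(hV)_i$.

Evaluate this identity at the report $q=(r,t)$ and at any distribution $Q$ of the chart with $\Gamma(Q)=r$. We do not require $T_J(Q)=t$. Since $V(r,Q)=0$ and $\partial_rV(r,Q)=-A(Q)$, we obtain
$$h(q)A(Q)-\big(h(q)A(Q)\big)^{\mathsf T}=\sum_cK^c(q)\,\partial_{t_c}s(q,Q).$$
Keep $q=q(P)$ fixed, and differentiate with respect to $Q$ along $\partial_\alpha$ at $Q=P$. By (2),
$$g_JC_\alpha-(g_JC_\alpha)^{\mathsf T}=
\begin{cases}\sum_cK^c\,B_{c\alpha}&\text{if $y_\alpha$ is one of the coordinates of $t$,}\\[2pt] 0&\text{otherwise.}\end{cases}\tag{4}$$
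This proves (a).

*Removing the extra reports.* Assume the hypothesis of (b). The block $B_{tt}$ is invertible, so (4) gives $K^c=0$ near $q(P)$ for all $c$. These are the compatibility conditions of the system
$$D\tau(r)=L(r,\tau(r)),\qquad \tau(\Gamma(P))=T_J(P).$$
By the Frobenius theorem for $C^1$ systems, it has a local solution $\tau$, which is $C^2$. Put $\sigma(r,Q)=s((r,\tau(r)),Q)$. By (3),
$$\partial_r\sigma(r,Q)=h(r,\tau(r))\,V(r,Q).$$
At $(\Gamma(P),P)$ the Hessian $\partial_r^2\sigma$ equals $-g_J(P)$. By continuity it is negative definite on $R\times U$, for small balls $R$ around $\Gamma(P)$ and $U$ around $P$ with $\Gamma(U)\subseteq R$. For $Q\in U$, the function $\sigma(\cdot,Q)$ is strictly concave on $R$ and has a critical point at $\Gamma(Q)$. Hence $\sigma$ is strictly proper on $U$. □

### 4.3 Proof of the main theorem

PROOF (THEOREM 2). Fix a chart. The family $\mathcal J$ is finite, so all the $g_J$ are defined on a common dense open subset $O$. We claim that at each point of $O$, some $g_J$ symmetrizes every $C_\alpha$.

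Suppose that this fails at some point. Let $N_J$ be the set of indices $i$ such that $g_J$ fails to symmetrize $C_\alpha$ for some $\alpha$ belonging to $i$. By Lemma 5(a), $N_J$ is a nonempty subset of $J$. Choose $H\subseteq[m]$ meeting every $N_J$, and minimal with that property.

By minimality, for each $i\in H$ there is $J(i)\in\mathcal J$ with $N_{J(i)}\cap H=\{i\}$. Choose $\alpha(i)$ belonging to $i$ such that $g_{J(i)}$ does not symmetrize $C_{\alpha(i)}$. For $l\in H$ different from $i$, we have $i\notin N_{J(l)}$, so $g_{J(l)}$ does symmetrize $C_{\alpha(i)}$. Lemma 4 gives $|H|\le k+1$. But $H$ meets every member of $\mathcal J$, contradicting the assumption that $\mathcal J$ is $(k+1)$-avoiding.

The set $O$ is thus covered by the finitely many relatively closed sets on which a given $g_J$ symmetrizes every $C_\alpha$. The union of their interiors is dense in $O$, and Lemma 5(b) applies at each of its points. □

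**COROLLARY 2.** *Let $(\Gamma,T_1,\dots,T_m)$ be independent, with $\Gamma$ nowhere elicitable and of dimension $k$. There is a set of at most $k+1$ indices that meets every $J$ for which $(\Gamma,T_J)$ is smoothly elicitable. In particular, at most $k+1$ of the $T_i$ are companions of $\Gamma$.*

PROOF. Otherwise these sets $J$ would form a $(k+1)$-avoiding family, and Theorem 2 would apply. □

The disclosure therefore cannot be diluted by randomization. However the experimenter draws a smoothly elicitable $(\Gamma,T_J)$, some $T_i$ is requested with probability at least $1/(k+1)$.

Unlike Theorem 1, Theorem 2 is necessarily local. Take coordinates $u\in(-1,1)\times(-10,10)$ and $\epsilon\in(-1,1)^m$, and let
$$\Gamma=e^{u_1+\mathrm i u_2}\in\mathbb C=\mathbb R^2,\qquad T_j=u_2+\epsilon_j .$$
This list is independent. The value of $\Gamma$ determines $u_1$, and determines $u_2$ modulo $2\pi$. Any one $T_j$ removes the ambiguity. So $(\Gamma,T_j)$ is a diffeomorphic image of the expectations $(u,\epsilon_j)$, and each $T_j$ is a companion. Yet the level sets of $\Gamma$ are disconnected, so $\Gamma$ is not elicitable on the whole domain.

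## 5. PROPERTIES WITH MANY COMPANIONS

Let $c(k)$ be the largest $m$ for which there is an independent list $(\Gamma,T_1,\dots,T_m)$, on some domain, in which $\Gamma$ is nowhere elicitable of dimension $k$ and every $T_i$ is a companion of $\Gamma$.

**THEOREM 3.** *We have $c(1)=2$, $c(2)=3$, and $\lfloor k/3\rfloor\le c(k)\le k+1$ for all $k$.*

The upper bound is Corollary 2, and the odds ratio settles $k=1$. The remaining examples are solutions of linear systems whose coefficients are expectations. The following test for them makes no assumption on the score.

**LEMMA 6.** *Let the domain have affine coordinates $(w,b)$ with $b\in\mathbb R^k$. Let $\Gamma=A(w)^{-1}b$, where $A$ is affine in $w$ and invertible on the domain. If no nonzero matrix symmetrizes $A(w)$ for all $w$, then $\Gamma$ is nowhere elicitable.*

PROOF. Suppose that $s$ is strictly proper on an open convex set $U$. Let $v(r)\in\mathbb R^k$ be the coefficient of $b$ in $s(r,\cdot)$. Choose balls $W,R$ such that $(w,A(w)r)\in U$ for all $w\in W$ and $r\in R$.

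For fixed $w\in W$, the maximal expected score $G(w,b)$ is convex in $b$, and $v(r)$ is a subgradient at $b=A(w)r$. Hence $r\mapsto G(w,A(w)r)$ is locally Lipschitz on $R$, with gradient $A(w)^{\mathsf T}v(r)$ almost everywhere. So $v$ is locally integrable, and $A(w)^{\mathsf T}Dv$ is symmetric, where $Dv$ is taken in the sense of distributions.

For any test function $\varphi$, the matrix $\langle Dv,\varphi\rangle^{\mathsf T}$ therefore symmetrizes $A(w)$ for all $w\in W$, and hence for all $w$. It must be zero, so $v$ is constant almost everywhere on $R$.

But $v$ is injective on $R$. Indeed, if $v(r)=v(r')$ with $r\ne r'$, the difference of the two expected scores would not depend on $b$. Yet it is positive at $b=A(w)r$ and negative at $b=A(w)r'$. □

### 5.1 Two dimensions

Let $\Gamma=A^{-1}b$, where the entries of the $2\times2$ matrix $A$ and of $b\in\mathbb R^2$ are six free expectations near $(I,0)$. This is the instrumental variables coefficient with two regressors. Only the zero matrix symmetrizes every $A$, so $\Gamma$ is nowhere elicitable by Lemma 6.

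We obtain companions from the orthogonal Procrustes problem [13]. If $N$ is a $2\times3$ matrix of rank two, then among matrices $Q$ with orthonormal rows, $\operatorname{tr}(Q^{\mathsf T}N)$ is maximized only by $(NN^{\mathsf T})^{-1/2}N$. Let $R_\theta$ be the rotation by $\theta$, with $|\theta|<\pi$, and put
$$Q(r,\theta)=R_\theta\,(I+rr^{\mathsf T})^{-1/2}\,[\,I\mid r\,].$$
These matrices have orthonormal rows, and are distinct for distinct $(r,\theta)$. For a positive definite $2\times 2$ matrix $\gamma$, give the report $(r,\theta)$ the expected score
$$\operatorname{tr}\big(Q(r,\theta)^{\mathsf T}\gamma\,[\,A\mid b\,]\big).$$
We have $\gamma[A\mid b]=F\,Q(\Gamma,0)$ with $F=\gamma A(I+\Gamma\Gamma^{\mathsf T})^{1/2}$. Near the base point $\det F>0$, so $(FF^{\mathsf T})^{-1/2}F$ is a rotation. The unique optimal report is therefore $(\Gamma,T_\gamma)$, where
$$T_\gamma=\arctan\frac{F_{21}-F_{12}}{F_{11}+F_{22}} .$$
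At the base point,
$$d\Gamma=db,\qquad dT_\gamma=\frac{(\gamma\,dA)_{21}-(\gamma\,dA)_{12}}{\operatorname{tr}\gamma}.$$
The numerator is an injective linear function of $\gamma$. Three linearly independent positive definite matrices thus give three companions that form, with $\Gamma$, an independent list near the base point. Hence $c(2)=3$.

### 5.2 A cycle of equations

We next build an obstruction that runs around a cycle, and that disappears when any one edge is disclosed.

**LEMMA 7.** *For each $p\ge3$ there is a nowhere elicitable property of dimension $3p$ with $p$ independent companions, each of which is a pair of expectations.*

PROOF. Indices are taken modulo $p$. The coordinates are $w_j,b_j\in\mathbb C$ and $c_j\in\mathbb R$, with $w$ near zero. Let $\Gamma=(x,z)\in\mathbb R^p\times\mathbb C^p$ be the solution of
$$z_j-w_j(x_j+\mathrm i x_{j+1})=b_j,\qquad
x_j-\operatorname{Re}(\bar w_jz_j)-2\operatorname{Im}(\bar w_{j-1}z_{j-1})=c_j .\tag{5}$$
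The map $(w,b,c)\mapsto(w,\Gamma)$ is a diffeomorphism, so $(\Gamma,w_1,\dots,w_p)$ is independent.

*The property is nowhere elicitable.* Let $e_j$ be the unit vector of $x_j$. Let $f_j(u)$ be the vector with $z_j=u$ and all other entries zero. The real matrix of (5) is $I-\sum_jC_{j,w_j}$, where $C=C_{j,w}$ acts by
$$Ce_j=f_j(w),\quad Ce_{j+1}=f_j(\mathrm iw),\quad Cf_j(u)=\operatorname{Re}(\bar wu)\,e_j+2\operatorname{Im}(\bar wu)\,e_{j+1},$$
and kills all other $e_l$ and $f_l(u)$. A matrix $h$ that symmetrizes all the matrices of (5) is a symmetric bilinear form with $h(Cv,v')=h(v,Cv')$ for each such $C$.

For $w\ne0$, the range of $C_{j,w}$ is spanned by $e_j$, $e_{j+1}$ and $f_j(\mathbb C)$, and it is $h$-orthogonal to the kernel. Since $p\ge3$, any two of the spaces $\mathbb Re_j$ and $f_j(\mathbb C)$ lie, one in the range and one in the kernel, of a suitable $C$. So these spaces are pairwise $h$-orthogonal.

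Taking $(v,v')=(e_j,f_j(w))$, and then $(v,v')=(e_{j+1},f_j(\mathrm iw))$, gives
$$h(f_j(w),f_j(w))=|w|^2h(e_j,e_j),\qquad h(f_j(\mathrm iw),f_j(\mathrm iw))=2|w|^2h(e_{j+1},e_{j+1}).$$
Thus $h(e_j,e_j)=2h(e_{j+1},e_{j+1})$ for all $j$. Going around the cycle shows that these numbers vanish, and then $h=0$. Lemma 6 applies.

*Each $w_j$ is a companion.* By cyclic symmetry it suffices to treat $j=p$. We cut the cycle by using two copies $z',z''$ of the variable $z_p$. Put $\mu_j=2^{-j}$ for $j=1,\dots,p$, and
$$\ell_j(z,\zeta)=\tfrac12|z|^2-\operatorname{Re}\big(\bar z\,(w_j\zeta+b_j)\big).$$
Consider the loss
$$\Lambda=\sum_{j=1}^p\mu_j\big(\tfrac12x_j^2-c_jx_j\big)+\sum_{j=1}^{p-1}\mu_j\,\ell_j(z_j,x_j+\mathrm ix_{j+1})+\mu_p\,\ell_p(z',x_p)+2\mu_1\,\ell_p(z'',\mathrm ix_1).$$
It is affine in $(w,b,c)$. For small $w$ it is a strictly convex quadratic function of $(x,z_1,\dots,z_{p-1},z',z'')$. Its critical point equations are those of (5), with two changes:

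- The equation for $z_p$ is replaced by $z'=w_px_p+b_p$ and $z''=\mathrm iw_px_1+b_p$.
- The variable $z_p$ is replaced by $z'$ in the equation for $x_p$, and by $z''$ in the equation for $x_1$.

Given the solution of (5), set
$$z'=z_p-\mathrm iw_px_1,\qquad z''=z_p-w_px_p .$$
Then $\operatorname{Re}(\bar w_pz')=\operatorname{Re}(\bar w_pz_p)$ and $\operatorname{Im}(\bar w_pz'')=\operatorname{Im}(\bar w_pz_p)$, so all the critical point equations hold. This point is the unique minimizer of $\Lambda$.

Now charge a report $(x,z,t)$, with $t\in\mathbb C$, the loss
$$\Lambda\big|_{z'=z_p-\mathrm itx_1,\ z''=z_p-tx_p}\;+\;\Big(\tfrac12|t|^2-\operatorname{Re}(\bar t\,w_p)\Big).$$
The truthful report $(\Gamma,w_p)$ minimizes both terms. Any other minimizer must do the same. The second term then forces $t=w_p$, and the first forces $(x,z)=\Gamma$. The negative of this loss is a smooth strictly proper score. □

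PROOF (THEOREM 3). Appending a new free expectation to $\Gamma$ preserves its companions and, by Lemma 1(c), keeps it nowhere elicitable. So $c$ is nondecreasing. The values $c(1)=2$ and $c(2)=3$, together with $c(3p)\ge p$ for $p\ge3$, give the lower bound. □

### 5.3 Filling in the reports

Theorem 2 gives more than local elicitability: it obtains the score by substitution. For that conclusion, the number $k+2$ of companions is optimal to within one in every dimension.

**PROPOSITION 1.** *For each $k\ge2$ there is an independent list $(\Gamma,T_1,\dots,T_k)$, with $\Gamma$ of dimension $k$, and smooth strictly proper scores $s_j$ for $(\Gamma,T_j)$, such that no $C^2$ substitution $t=\tau(r)$ makes any $s_j$ strictly proper for $\Gamma$ on any nonempty open convex set.*

PROOF. Let $F=I+\mathbf 1\mathbf 1^{\mathsf T}$. With coordinates $a,b\in\mathbb R^k$ and $a$ near zero, put $\Gamma=(F+\operatorname{diag}a)^{-1}b$ and $T_j=a_j$. The list is independent. Writing $\beta=(Fr)_j+tr_j$, let $-s_j$ be the loss
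$$\Big(\tfrac12r^{\mathsf T}(F+\operatorname{diag}a)r-b\cdot r\Big)+\Big(\tfrac12t^2-ta_j\Big)+\Big(\tfrac12\beta^2-\beta b_j\Big).$$
The truthful report minimizes all three terms, and is the only report that minimizes the first two.

Suppose that $t=\tau(r)$ gives a strictly proper score on an open convex set. At $r=\Gamma$ we have $\beta-b_j=(\tau-a_j)r_j$, so the first-order condition reads
$$(\tau-a_j)(d\tau+r_j\,d\beta)=0 .$$
Since $a_j$ varies freely for fixed $r$, we get $d\tau=-r_j\,d\beta$. Taking exterior derivatives gives $dr_j\wedge d\beta=0$, and hence $dr_j\wedge d\tau=0$. As $(Fr)_j=\beta-\tau r_j$, it follows that $dr_j\wedge d(Fr)_j=0$. This is false for $k\ge2$. □

## 6. FAMILIES OF ELICITABLE SETS

Theorems 1 and 2 restrict the elicitable sublists of a list in terms of the dimensions of its entries. We now show that there is no restriction that holds in all dimensions, other than the obvious one.

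**THEOREM 4.** *A family $\mathcal E$ of subsets of $[m]$ is the family of elicitable sublists of some independent list of $m$ properties if and only if it contains the empty set and is closed under unions. The list can be chosen so that members of $\mathcal E$ are smoothly elicitable and all other sublists are nowhere elicitable.*

PROOF. ($\Rightarrow$) This is Lemma 1(b).

($\Leftarrow$) Call a pair $(i,S)$, with $i\in S\subseteq[m]$, *forbidden* if no member of $\mathcal E$ contains $i$ and is contained in $S$. For each forbidden pair, take a separate copy of the construction of Lemma 7, with $p=\max(3,m)$. Assign its property $\Gamma$ to entry $i$. Assign a distinct companion $w_j$ to each entry outside $S$, and leave the remaining $w_j$ unassigned.

Within this copy, the properties assigned to a set $S'$ of entries are smoothly elicitable if $i\notin S'$, since they are expectations. They are also smoothly elicitable if $S'\not\subseteq S$, since a companion is then present. In the remaining case, $i\in S'\subseteq S$, they consist of $\Gamma$ alone and are nowhere elicitable.

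Take the product of the domains of all the copies, and add one free expectation to each entry so that none is empty. Let each entry be the vector of everything assigned to it. The resulting list is independent.

If $S'\in\mathcal E$, no forbidden pair has $i\in S'\subseteq S$. Adding the scores of all the factors shows that $S'$ is smoothly elicitable.

If $S'\notin\mathcal E$, the union of the members of $\mathcal E$ contained in $S'$ belongs to $\mathcal E$, and so misses some $i\in S'$. The pair $(i,S')$ is forbidden, and $S'$ is nowhere elicitable by Lemma 1(c). □

For example, let $m\ge4$ and let $\mathcal E$ consist of all subsets except $\{1\}$. By Theorem 1, this family cannot arise when the first entry is real-valued. If it is realized in the strong sense of Theorem 4, Corollary 2 shows that the first entry has dimension at least $m-2$. By Lemma 7, dimension $3(m-1)$ suffices.

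## 7. CONCLUSION

We studied which sublists of a list of smooth, independent properties can be elicited, over a finite set of outcomes. Our findings are the following.

1. A real-valued property is elicitable if it belongs to elicitable sublists that omit any two given other entries.
2. A $k$-dimensional property is locally elicitable, on a dense open set, if it belongs to smoothly elicitable sublists that omit any $k+1$ given other entries. Its score is obtained by substitution in a joint score.
3. The largest number of independent companions of a nowhere elicitable property is two in dimension one, three in dimension two, and between $\lfloor k/3\rfloor$ and $k+1$ in dimension $k$.
4. With unrestricted dimensions, the families of elicitable sublists are exactly the union-closed families containing the empty set.

Several questions remain. The first is the exact value of $c(k)$ for $k\ge3$. Second, the companions in Lemma 7 are two-dimensional, and we do not know whether real-valued companions can also be linear in number. Third, Theorem 2 assumes twice differentiable scores, although Theorem 1 and our proofs of nonelicitability do not. The methods of [9] for irregular scores may help to remove this assumption. Finally, we would like to know exactly which families arise from lists of real-valued properties.
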